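# Approximating shortest paths in weighted meshes with edges that span several cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest paths in a mesh of weighted cells are commonly approximated in a graph whose edges join two corners of the same cell. For regular meshes, the worst-case error of this graph is known to be the same for arbitrary weights as for free and blocked cells, and it is smallest for hexagons. We ask what happens when an edge may cross up to $k$ cells and refract on its way. We determine the order of the worst-case relative error, as $k\to\infty$, for every periodic edge-to-edge mesh of convex polygons. With free and blocked cells it is always $\Theta(1/k^2)$. With arbitrary non-negative weights it is $\Theta(\log k/k^2)$ if all cells are rectangles, and $\Theta(1/k)$ otherwise. Hence, for large $k$, the weights matter in every such mesh, and squares are better than hexagons.

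## 1 Introduction

Path planners for robots, maps and games usually describe a terrain by a mesh in which each cell $C$ has a weight $\omega_C\in[0,\infty]$. A unit of length costs $\omega_C$ inside $C$, and on an edge it costs the smaller of the two adjacent weights. We write $\lVert P\rVert$ for the resulting weighted length of a polygonal path $P$, and $\lVert \mathit{SP}_w(s,t)\rVert$ for its infimum over the paths from $s$ to $t$. Computing this value is the *weighted region problem* [9].

In this paper a *mesh* is an edge-to-edge tessellation of the plane by convex polygons, with all angles less than $\pi$. We require it to be invariant under a rank-two lattice of translations, with finitely many cells modulo that lattice. The square, hexagonal and triangular meshes are the main examples.

The standard approximation uses *grid paths*, in which each step joins two corners of one cell. When cells are only free or blocked, the error can be reduced by allowing longer straight steps. With weights, this remedy fails. Bose, Esteban, Orden and Silveira [5] showed that even straight steps between arbitrary corners can lose a factor of about $1.07$ in a square mesh and $1.03$ in a hexagonal mesh. Long steps must therefore be allowed to refract.

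A *link* is a segment contained in one closed cell. The graph $G_{k\text{link}}$ has the corners as vertices, and an edge for every path of at most $k$ links between two corners. For $k=1$ this is the graph $G_{8\text{corner}}$ or $G_{12\text{corner}}$ of [5]. Let $\lVert \mathit{SGP}^k_w(s,t)\rVert$ be the distance in $G_{k\text{link}}$. For $1\le H<\infty$, define

$$R_k(H)=\sup\frac{\lVert \mathit{SGP}^k_w(s,t)\rVert}{\lVert \mathit{SP}_w(s,t)\rVert},$$

where the supremum is over all weights in $[1,H]\cup\{\infty\}$ and all corners $s,t$ at finite positive distance. For $R_k(\infty)$ we allow all weights in $[0,\infty]$. Thus $R_k(H)-1$ is the price of having to touch a corner once every $k$ cells. We ask how fast this price tends to zero, and whether the rate depends on the weights or on the mesh.

### 1.1 Previous results

Bailey et al. [2] found that $R_1(1)$ is about $1.15$, $1.08$ and $1.04$ for triangles, squares and hexagons, respectively. Bose et al. [4, 5] proved that $R_1(\infty)=R_1(1)$ in these three meshes. Vertices at cell centers behave differently; see Kakimura and Katsu [7].

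Longer steps have been analyzed for square meshes with free and blocked cells. Hew [6] studied steps of bounded size. Kramm et al. [8] obtained the tight ratio $1+\frac1{8k^2}+O(k^{-3})$ for the so-called $2^k$-neighborhood. So the quadratic rate for squares with $H=1$ is essentially known. We are not aware of an earlier rate for weighted cells.

Another way to reach ratio $1+\varepsilon$ is to add Steiner points, as Aleksandrov et al. [1] do. Here the vertex set stays fixed.

### 1.2 Our results

If all cells are rectangles, we prove that

$$R_k(H)=1+\Theta\!\left(\frac{\log(2\min\{k,H\})}{k^2}\right)$$

uniformly in $H\in[1,\infty]$. In every other mesh, $R_k(1)=1+\Theta(1/k^2)$, but $R_k(H)=1+\Theta(1/k)$ for each fixed $H>1$, however close to $1$.

| Mesh | $H=1$ | fixed $1<H<\infty$ | $H=\infty$ |
|---|---|---|---|
| Squares, rectangles (Thms. 8, 12) | $\Theta(1/k^2)$ | $\Theta(1/k^2)$ | $\Theta(\log k/k^2)$ |
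| Hexagons, triangles, all others (Obs. 9, Thms. 13, 16) | $\Theta(1/k^2)$ | $\Theta(1/k)$ | $\Theta(1/k)$ |

*Table 1: The error $R_k(H)-1$.*

All bounds are for sufficiently large $k$. The constants depend only on the mesh, except in the $\Omega(1/k)$ bound, where they also depend on $H$. The lower bounds remain true if all pairs of corners at Euclidean distance $O(k)$ are joined by exact weighted shortest paths.

### 1.3 Comparison with the one-cell case

The proofs in [4, 5] move the shortest path to a corner in each cell. We need only one corner every $k$ cells, so we can spread the displacement over many links. Its cost depends on how the width of a beam of parallel rays changes along the path.

In a rectangle, this width changes by the same factor as the quantity preserved by Snell's law. This ties the width to the weights and yields the upper bound. If two edges are neither parallel nor perpendicular, the tie can be broken. A beam can then widen exponentially under periodic weights, and each visit to a corner costs a constant.

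Snell's law and the sliding of a subpath parallel to itself come from Mitchell and Papadimitriou [9]. Our lower bounds use calibrations, a classical tool of the calculus of variations. The constant cost of leaving a periodic shortest path is analogous to the Peierls barrier of Aubry–Mather theory; see [3] for that theory.

## 2 Square and rectangular meshes

Scale the mesh so that its shortest edge has length $1$, and let $D$ be the largest diameter of a cell. Statements in this section hold for every mesh unless they mention rectangles.

### 2.1 Upper bound on the ratio

#### 2.1.1 Reduced chains and blocks

Assume for now that all weights are positive.

**Definition 1.** A *chain* consists of points $s=p_0,\dots,p_n=t$ on edges of the mesh and cells $C_1,\dots,C_n$ of finite weights $\omega_1,\dots,\omega_n$, with $p_{i-1},p_i\in C_i$. Its $i$-th link is $v_i=p_i-p_{i-1}$, and its *cost* is $\sum\omega_i|v_i|$. It is *reduced* if, for some $n_0$, it is selected from the chains with at most $n_0$ links by first minimizing the cost, then minimizing $n$, and then maximizing the number of $p_i$ that are corners.

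The weighted length of a chain is at most its cost. Conversely, straightening a path $P$ of finite weighted length inside each cell gives a chain of cost at most $\lVert P\rVert$. By compactness, there is also a reduced chain of cost at most $\lVert P\rVert$.

A reduced chain has no link of length zero, so we can put $u_i=v_i/|v_i|$. If $p_i$ is not a corner, let $e_i$ be the edge containing it and let $d_i$ be a unit vector along $e_i$. Link $i$ is *inner* if neither endpoint is a corner. It is *transversal* if moreover $e_{i-1}\ne e_i$. In that case it is parallel to neither edge.

Along consecutive transversal links there are therefore nonzero numbers $\sigma_i$, unique up to a common factor, such that

$$\sigma_id_i-\sigma_{i-1}d_{i-1}=\kappa_iv_i$$

for some reals $\kappa_i$. Moving each $p_i$ to $p_i+\tau\sigma_id_i$ multiplies $v_i$ by $1+\tau\kappa_i$. This factor stays positive until some point reaches a corner, because the endpoints of the link lie on different edges. We call $B_i=\max\{|\sigma_{i-1}|,|\sigma_i|\}$ the *width* of link $i$.

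Parts 1 and 3 of the next lemma are variants of results in [9].

**Lemma 2.** *There are constants $A$ and $\lambda>0$ such that every reduced chain has the following properties.*

1. *If $p_i$ is not a corner, then $\omega_iu_i\cdot d_i=\omega_{i+1}u_{i+1}\cdot d_i$.*
2. *Consecutive cells are distinct, and among any $A$ consecutive links one has length at least $\lambda$.*
3. *Between two consecutive corners, at most one inner link is not transversal.*

*Proof.* Part 1 says that the derivative of the cost vanishes when $p_i$ moves along $e_i$.

For part 2, suppose that $C_i=C_j$ with $i<j$. Then some cell between them is strictly lighter, since otherwise the single link $p_{i-1}p_j$ could replace links $i,\dots,j$. Hence, in any contiguous subsequence of the cells, a lightest cell occurs only once. Splitting there and using induction, a contiguous subsequence with $h$ distinct cells has length less than $2^h$.

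Every point has a neighborhood that meets only cells with a common corner. By periodicity and compactness, there is $\delta_0>0$ such that the cells meeting any set of diameter at most $\delta_0$ have a common corner. Take $A=2^h$, where $h$ is the largest number of cells at a corner, and $\lambda=\delta_0/A$.

Now move some non-corner points along their edges, obtaining links $v_i'$. Part 1 gives $\sum\omega_iu_i\cdot(v_i'-v_i)=0$. So the cost increases by exactly

$$\sum_i\omega_i\bigl(|v_i'|-u_i\cdot v_i'\bigr).\tag{1}$$

Links that keep their direction contribute nothing.

If part 3 fails, there are two inner links lying along edges, with only transversal links (possibly none) between them. Move the points between these two links by $\tau\sigma_id_i$. By (1), the cost is constant until a link vanishes or a point reaches a corner. Either event contradicts reducedness. ∎

**Definition 3.** Let $N=\lfloor k/5\rfloor$. A *block* is a sequence of $N$ consecutive transversal links of a reduced chain. To *repair* it is to replace it by a path with the same endpoints that visits a corner and has at most $N$ links on each side of that corner.

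**Lemma 4.** *Suppose that, for all positive weights allowed in $R_k(H)$, every block of cost $T$ can be repaired at extra cost at most $\varepsilon T$. Then $R_k(H)\le1+\varepsilon$.*

*Proof.* Given a path $P$, take a reduced chain of cost at most $\lVert P\rVert$. Between consecutive corners, its transversal links form at most two intervals, and there are at most three other links. Cut each interval into blocks and a remainder of fewer than $N$ links, and repair all the blocks.

Consecutive corners are now separated by at most two parts of blocks, two remainders and three other links. This makes at most $4N+3\le k$ links, so $\lVert \mathit{SGP}^k_w(s,t)\rVert\le(1+\varepsilon)\lVert P\rVert$.

If there are zero weights, apply this inequality with all weights increased by $\eta$, and let $\eta\to0$ with $P$ fixed. ∎

#### 2.1.2 Bounding the extra cost for one block

Fix a block with points $p_0,\dots,p_N$ and cost $T$, and put

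$$W=\frac{2T}{\lambda\lfloor N/A\rfloor}=\Theta(T/N).$$

A link is *good* if it has length at least $\lambda$ and weight at most $W$. By Lemma 2, at least $\lfloor N/A\rfloor$ links have length at least $\lambda$. At least half of these are good, so there are $\Omega(N)$ good links.

We will use the following estimate. If $v$ is a positive multiple of the unit vector $u$, then $2|v|\,|v+z|\le|v|^2+|v+z|^2$ gives

$$|v+z|-u\cdot(v+z)\le\frac{|z|^2}{2|v|}\qquad\text{for every vector }z.\tag{2}$$

**Lemma 5.** *Put $x_i=B_i^{-2}$. Let $j$ be a link of the block. Let $I^-$ and $I^+$ be nonempty sets of good links with $\kappa_i\ge0$, lying before and after $j$, respectively. Put $X^\pm=\sum_{i\in I^\pm}x_i$. Then the block can be repaired at extra cost at most*

$$\frac{D^2W}{2\lambda}\left(\frac{x_j}{X^-}+\frac{x_j}{X^+}\right).$$

*Proof.* Set $\varphi_0=0$. Let $\varphi_i-\varphi_{i-1}$ equal $x_i/X^-$ for $i\in I^-$, equal $-x_i/X^+$ for $i\in I^+$, and equal $0$ otherwise. Then all $\varphi_i\ge0$, $\varphi_N=0$, and $\varphi_{j-1}=\varphi_j=1$.

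Move $p_i$ to $p_i+\tau\varphi_i\sigma_id_i$, increasing $\tau$ from $0$ until some point reaches a corner. One endpoint of link $j$ moves by $\tau B_j$, so $\tau^2\le D^2x_j$.

Only links in $I^-\cup I^+$ contribute to (1). For such a link, with $\varphi=\min\{\varphi_{i-1},\varphi_i\}$, we have

$$v_i'=(1+\tau\varphi\kappa_i)v_i+z_i,\qquad |z_i|\le\tau\,|\varphi_i-\varphi_{i-1}|\,B_i.$$

The first term has length at least $\lambda$, because $\kappa_i\ge0$. By (2), a link $i\in I^\pm$ contributes at most $\frac{W}{2\lambda}\tau^2x_i/(X^\pm)^2$. Summing over these links gives the bound. ∎

**Lemma 6.** *Suppose that $\Omega(N)$ good links have widths within a factor $\Lambda$ of each other, where $1\le\Lambda=O(N)$. Then the block can be repaired at extra cost $O(T\log(2\Lambda)/N^2)$.*

*Proof.* Changing the sign of $\sigma$ changes the sign of every $\kappa_i$. So we may select $3m$ of these links with $\kappa_i\ge0$, where $m=\Omega(N)$. For each link $j$ among the middle $m$, let $X_j^-$ and $X_j^+$ be the sums of $x_i$ over the selected links before and after $j$.

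The product of $1+x_j/X_j^-$ over these $j$ telescopes. It equals the sum of the first $2m$ selected values divided by the sum of the first $m$, so it is at most $1+\Lambda^2$. The same bound holds with $X_j^+$. Hence some $j$ satisfies

$$\frac{x_j}{X_j^-}+\frac{x_j}{X_j^+}\le(1+\Lambda^2)^{2/m}-1=O\!\left(\frac{\log(2\Lambda)}N\right).$$

Apply Lemma 5 to this link. ∎

The next lemma is where right angles are used.

**Lemma 7.** *If all cells are rectangles, every block can be repaired at extra cost $O(T\log(2\min\{N,H\})/N^2)$.*

*Proof.* Let $q_i$ be the common absolute value of the two sides of Lemma 2, part 1. Call link $i$ *turning* if $e_{i-1}\perp e_i$.

For a non-turning link, $q_i=q_{i-1}$, $|\sigma_i|=|\sigma_{i-1}|$ and $\kappa_i=0$. For a turning link that makes an angle $\alpha\in(0,\pi/2)$ with $e_{i-1}$, we have $q_{i-1}=\omega_i\cos\alpha$, $q_i=\omega_i\sin\alpha$, and

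$$\frac{|\sigma_i|}{|\sigma_{i-1}|}=\tan\alpha=\frac{q_i}{q_{i-1}}.$$

If no link is turning, Lemma 6 applies with $\Lambda=1$. Otherwise all $q_i$ are positive, and we normalize $\sigma$ so that $|\sigma_i|=q_i$ for all $i$. Then $B_i\le\omega_i$ for every link, and $B_i\ge\omega_i/\sqrt2$ for every turning link.

*Case $H>N$.* The turning links split the points into *runs*, on each of which $q_i$ is constant.

Suppose that a run $p_a,\dots,p_b$ lies between two turning links $a$ and $b+1$ and has value $q\le T/N^2$. Say its edges are vertical, and let $y,y'$ be the vertical extents of these two links. Then $p_a$ is at distance $y$ from an endpoint of $e_a$, and $p_b$ is at distance $y'$ from an endpoint of $e_b$. We can therefore translate the run vertically until one of its points first reaches a corner, moving it by at most $\min\{y,y'\}$. By (1) and (2), the extra cost is at most

$$\frac{\omega_ay^2}{2|v_a|}+\frac{\omega_{b+1}y'^2}{2|v_{b+1}|}=\frac{q(y+y')}2\le\frac{DT}{N^2}.$$

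If there is no such run, the width of each good link equals $q_0$, equals $q_N$, or lies in $[T/N^2,W]$. One of these three classes contains a third of the good links. Lemma 6 then applies with $\Lambda=O(N)$.

*Case $H\le N$.* All widths are at most $H$, and turning links have width at least $1/\sqrt2$. If half of the good links have width at least $1/\sqrt2$, apply Lemma 6 with $\Lambda=\sqrt2H$.

Otherwise, $\Omega(N)$ good links have width less than $1/\sqrt2$. They are not turning, so they have $\kappa_i=0$. Split them into three consecutive groups of size $\Omega(N)$. If no turning link lies between two links of the middle group, that group has constant width, and Lemma 6 applies with $\Lambda=1$. If there is such a turning link $j$, apply Lemma 5 with the outer groups as $I^\pm$. Since $x_j\le2<x_i$ for $i\in I^\pm$, the extra cost is $O(W/N)=O(T/N^2)$. ∎

Lemmas 4 and 7 give the upper bound.

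**Theorem 8.** *If all cells are rectangles, then $R_k(H)\le1+O(\log(2\min\{k,H\})/k^2)$, uniformly in $H\in[1,\infty]$.*

### 2.2 Lower bound on the ratio

A path is *$r$-anchored* if it is a concatenation of arbitrary paths, each joining two corners at Euclidean distance at most $r$. Every path of $G_{k\text{link}}$ is $kD$-anchored. We prove all lower bounds for $r$-anchored paths with $r$ large.

**Observation 9.** *In every mesh with all weights equal to $1$, there are corners $s,t$ such that every $r$-anchored path between them has length at least $(1+\Omega(1/r^2))\,|st|$.*

*Proof.* Take the $x$-axis parallel to a lattice vector. Distinct $y$-coordinates of corners then differ by at least a constant $c>0$. So a vector of length at most $r$ between two corners is either horizontal or makes an angle of at least $\alpha=c/r$ with the $x$-axis. Let $t-s$ be a lattice vector with direction in $[\alpha/3,2\alpha/3]$. Projecting onto it shows that the ratio is at least $1/\cos(\alpha/3)$. ∎

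For weighted instances, we give each cell $C$ of finite weight two affine functions $f_C,g_C$ with

$$|\nabla f_C|=\omega_C>0,\qquad\nabla g_C\perp\nabla f_C.$$

Cut a path $Q$ of finite weighted length into links, and assign each link to a cell whose weight it pays. We call $Q$ *regular* if the functions of these cells define continuous functions $f,g$ along $Q$. Its *excess* is then

$$E(Q)=\lVert Q\rVert-\bigl(f(\text{end})-f(\text{start})\bigr)=\int_Q\omega\,(1-\cos\theta)\ge0.$$

Here $\theta$ is the angle between $Q$ and $\nabla f$, and integrals are with respect to Euclidean length.

**Lemma 10.** *Let $Q$ be a regular path that uses only cells of a finite set $\mathcal W$, on which $|\nabla g_C|\le\Gamma$ for some $\Gamma>0$. Put $S=\sum_{C\in\mathcal W}1/\omega_C$. If the values of $g$ at the ends of $Q$ differ by at least $c\Gamma$, where $0<c\le D$, then*

$$E(Q)\ge\frac{c^2}{4DS}.$$

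*Proof.* We may assume that $E(Q)\le D/S$. Then $E(Q)\le D\omega_C$ for every $C\in\mathcal W$.

The interval $I=f_C(C)$ has length at most $D\omega_C$. The integral of $df$ over the part of $Q$ where $f\in I$ is at most $|I|$, since it is the total change of $f$ truncated to $I$. Hence this part has weighted length at most $|I|+E(Q)\le2D\omega_C$. It contains all links assigned to $C$, so these have total Euclidean length at most $2D$. By the Cauchy–Schwarz inequality,

$$c^2\le\Bigl(\int_Q|\sin\theta|\Bigr)^2\le\int_Q\omega\sin^2\theta\cdot\int_Q\frac1\omega\le2E(Q)\cdot2DS.\qquad∎$$

Now assume that all cells are rectangles. Four right angles meet at each corner, so the cells form rows and columns. We build a staircase whose flights have harmonic lengths.

**The cells.** Fix integers $4\le j_0<m$. For $j_0\le j\le m$, put $q_j=j/m$ and $n_j=\lceil m/j\rceil$. *Flight* $j$ consists of $n_j$ consecutive cells, heading right for odd $j$ and up for even $j$. For $j<m$, the next cell in the same direction is the *landing* $K_j$, and flight $j+1$ starts at the cell above or to the right of $K_j$. *Stage* $j$ is flight $j$ together with its landing. Non-consecutive stages are disjoint. All other cells have infinite weight.

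**The path.** Let $s$ and $t$ be the lower left and upper right corners of the staircase. We define a path $\Pi$ from $s$ to $t$ that is straight in each flight and in each landing. The sides that $K_j$ shares with flights $j$ and $j+1$ meet at a corner. The path crosses these sides at distances

$$\frac{j}{4j+2}\quad\text{and}\quad\frac{j+1}{4j+2}$$

from that corner, respectively. Both numbers lie in $[\frac16,\frac13]$. Thus $\Pi$ increases in both coordinates. In flight $j$ it moves forward by an amount in $[n_j,Dn_j]$ and sideways by an amount in $[\frac13,D]$.

**The weights.** Give each cell a vector $(a,b)$ in the direction of $\Pi$, and let its weight be the norm of this vector. In flight $j$, scale the vector so that its sideways component is $q_j$. Since $1\le q_jn_j\le2$, its forward component lies in $[1/D,6D]$. In $K_j$, take the vector whose components across flights $j$ and $j+1$ are $q_j$ and $q_{j+1}$. The flights have weights in $[1/D,7D]$, and $K_j$ has weight in $[q_j,\sqrt2]$.

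By construction, $a$ depends only on the column and $b$ only on the row. With the origin at $s$, put

$$f(x,y)=\int_0^xa+\int_0^yb,\qquad g(x,y)=\int_0^y\frac1b-\int_0^x\frac1a.$$

These functions are continuous, so every path of finite weighted length is regular. Also $E(\Pi)=0$, and $g=0$ on $\Pi$.

**Lemma 11.** *Let $J=\lceil24D^2\rceil$ and let $m$ be large. Suppose that a path $P$ from $s$ to $t$ in this rectangular staircase visits a corner $v$ of stage $j$, where $2j_0\le j\le m/J$. Then $\lVert P\rVert\ge\lVert\Pi\rVert+\Omega(1/m)$.*

*Proof.* On stage $i$ we have $|\nabla g|\le2Dm/i$. Since $\Pi$ meets every cell, this gives $|g|\le2D^2m/i$ there.

Next, $|g(v)|\ge m/(6j)$. Indeed, a corner of flight $j$ lies on a side that $\Pi$ crosses at distance at least $\frac16$ from it, and $g$ has slope $\pm1/q_j$ along that side. For odd $j$, the two remaining corners of $K_j$ lie at least $\frac23$ to the right of the point where $\Pi$ leaves $K_j$, and not above it. So they have $|g|\ge2/(3q_{j+1})\ge m/(6j)$. The case of even $j$ is symmetric.

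Let $Q$ be the subpath from $v$ until $P$ first reaches stage $\lfloor j/2\rfloor$ or stage $Jj$. We have $\lVert P\rVert-\lVert\Pi\rVert=E(P)\ge E(Q)$.

Suppose that $Q$ ends in stage $\lfloor j/2\rfloor$. At least $j/4$ flights lie strictly between that stage and stage $j$. Along $\Pi$, each of them increases $f$ by at least $m/(jD)$. Since $f$ varies by $O(1)$ in a cell, it decreases along $Q$ by at least $m/(4D)-O(1)$. Thus $E(Q)\ge1$.

Suppose instead that $Q$ ends in stage $Jj$. There $|g|\le m/(12j)$, so $g$ changes along $Q$ by at least $m/(12j)$. Apply Lemma 10 with $\Gamma=6Dm/j$, $c=1/(72D)$, and

$$S\le\sum_{i=\lfloor j/2\rfloor}^{Jj}\Bigl(Dn_i+\frac mi\Bigr)=O(m).\qquad∎$$

**Theorem 12.** *If all cells are rectangles, then $R_k(H)\ge1+\Omega(\log(2\min\{k,H\})/k^2)$, uniformly in $H\in[1,\infty]$.*

*Proof.* Let $r=kD$ and $\nu=\lfloor\sqrt{\min\{r,H\}}\rfloor$. If $\nu$ is below a suitable constant, use Observation 9.

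Otherwise, take $m$ to be a multiple of $\nu$ and set $j_0=m/\nu$. The finite weights of the staircase differ by a factor of at most $7D^2\nu\le H$. A common rescaling therefore makes them admissible, and it does not change any ratio.

The Euclidean distance between the stages with $j<2j_0$ and those with $j>m/J$ is

$$\Omega\Bigl(\sum_{2j_0\le j\le m/J}n_j\Bigr)=\Omega(m\log\nu).$$

Choose $m=\Theta(r/\log\nu)$ so that this distance exceeds $r$. Since $\nu\le\sqrt r$, we can do so with $\nu\mid m$ and $j_0\ge4$.

Every $r$-anchored path from $s$ to $t$ of finite weighted length now satisfies the hypothesis of Lemma 11. As $\lVert\Pi\rVert=O(m\log\nu)$, its relative error is

$$\Omega\Bigl(\frac1{m^2\log\nu}\Bigr)=\Omega\Bigl(\frac{\log\nu}{r^2}\Bigr).\qquad∎$$

## 3 Hexagonal, triangular and other meshes

### 3.1 Upper bounds on the ratio

**Theorem 13.** *In every mesh, $R_k(\infty)\le1+O(1/k)$ and $R_k(1)\le1+O(1/k^2)$.*

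*Proof.* By Lemma 4, it suffices to repair one block. For arbitrary weights, replace one good link by two links through a corner of its cell. The extra cost is at most $2DW=O(T/N)$.

For $H=1$, parts 1 and 2 of Lemma 2 show that a block is a straight segment, say with direction $u$. Then $\sigma_i\,(u\times d_i)$ is constant, so $|\sigma_i|$ depends only on the direction of $e_i$. There are finitely many edge directions, so $\Omega(N)$ good links have the same width. Apply Lemma 6 with $\Lambda=1$. ∎

### 3.2 Lower bound on the ratio

From now on, some cell is not a rectangle. We take the cells crossed by a line and bend the line slightly at a few edges. Two of these cells may touch without being consecutive along the line, which could create shortcuts. The next lemma chooses the line so that such shortcuts are expensive.

Given a line $L$, use coordinates in which $L$ is the $x$-axis. Put $u=(1,0)$, and let $U$ be the union of the cells that $L$ crosses.

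**Lemma 14.** *There are a line $L$ that avoids all corners and is parallel to a lattice vector $V$, two edges $e_0,e_1$ crossed by $L$, and constants $\delta>0$ and $c_1\in(0,1)$ with the following properties.*

1. *No two of $L,e_0,e_1$ are parallel or perpendicular.*
2. *Let $e$ be a translate of $e_0$ or $e_1$ by an integer multiple of $V$. If a point with $|y|<\delta$ lies both in a cell crossed before $e$ and in a cell crossed after $e$, then it lies on $e$.*
3. *Let a path in $U\cap\{|y|\ge\delta/2\}$ have Euclidean length $\ell$, and let $y$ vary by at least $\delta/2$ along it. Then the $x$-coordinates of its ends differ by at most $(1-c_1)\ell$.*

*Proof.* Take two sides $e_0,e_1$ of a cell that meet at a non-right angle. Choose a direction $u^*$ that is neither parallel nor perpendicular to them, and is not parallel to any lattice vector. Pick $o_i\in e_i$ so that the line through $o_i$ with direction $u^*$ avoids all corners. Choose $\delta$ so that, for $i=0,1$, all corners within distance $2D$ of $o_i$ are more than $2\delta$ away from that line.

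Let $V$ be a primitive lattice vector whose direction is very close to $u^*$. Let $L$ be a line parallel to $V$ that avoids all corners. The lattice translates of $L$ are equally spaced, and their spacing $h=\Theta(1/|V|)$ tends to zero as the direction tends to $u^*$. So some translate of $L$ crosses $e_i$ very close to $o_i$. Replace each $e_i$ by the corresponding translate crossed by $L$. Then part 1 holds, and every corner within distance $D$ of $e_i\cap L$ has $|y|\ge\delta$.

Part 2 is clear if the two cells are the ones that share $e$. Otherwise they are not consecutive, so their intersection is a corner or an edge that misses $L$. It therefore contains a corner with $|y|<\delta$. This corner is within distance $D$ of a point of $L$ on each side of $e\cap L$, and hence within distance $D$ of $e\cap L$. This is a contradiction.

For part 3, fix a cell $K$. We may assume that $h$ is smaller than both $\delta/2$ and the minimum width of $K$. For every $y_0\ge\delta/2$, some lattice translate of $K$ has its lowest point at a height in $[y_0-h,y_0)$. This translate misses $L$, and the line $y=y_0$ meets its interior. The same argument works for $y_0\le-\delta/2$.

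By compactness, there is $\varrho>0$ such that every line $y=y_0$ with $\delta/2\le|y_0|\le D$ contains a point at distance at least $\varrho$ from $U$. Such points recur with period $|V|$. So the path must move vertically by at least $\varrho$ whenever it advances by $|V|$. If its ends differ by $X$ horizontally, its total vertical variation is

$$Y\ge\max\{\delta/2,\ \varrho\lfloor X/|V|\rfloor\}=\Omega(X).$$

The claim follows from $\ell^2\ge X^2+Y^2$. ∎

We now construct a beam that widens exponentially.

**Lemma 15.** *For every $\eta>0$, the cells $C$ of $U$ can be given affine functions $f_C,g_C$ with the following properties.*

1. *$|\nabla f_C-u|\le\eta$ and $\nabla g_C\perp\nabla f_C$.*
2. *They define single-valued continuous functions $f,g$ on $U\cap\{|y|<\delta\}$.*
3. *A periodic polygonal curve $\Pi$ in $U\cap\{|y|<\delta\}$ crosses each cell $C$ in the direction $\nabla f_C$.*
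4. *For some $\mu\ne0$ and all $p=(x,y)\in C$, we have $|\nabla g_C|=\Theta(e^{-\mu x})$ and $|g_C(p)|=O(e^{-\mu x})$. If $p$ is a corner, then $|g_C(p)|=\Theta(e^{-\mu x})$.*

*Proof.* Let $d_0,d_1$ be unit vectors along $e_0,e_1$, and put the origin at $e_0\cap L$. Using translations by multiples of $V$, take a copy of $e_1$ through $au$ and a copy of $e_0$ through $(a+b)u$, where $0<a<b$. These edges and their translates by multiples of $(a+b)u$ are the *bend edges*. The cells between two consecutive bend edges form a *zone*.

A *unit* with small parameter $\xi$ is a path from the origin, or from one of its translates by a multiple of $(a+b)u$, with the two segments

$$v=au+\xi d_1,\qquad v'=bu-\xi d_1.$$

The curve $\Pi$ will be a concatenation of units, so it has one segment in each zone.

In each zone, take $f$ affine with gradient parallel to the segment, and $g$ affine and zero on the segment. In one zone let both gradients have norm $1$, with $f$ increasing along $\Pi$. Determine the other zones by requiring that the functions of consecutive zones agree on their bend edge.

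Across one unit, the derivatives of $f$ and $g$ in direction $d_0$ are multiplied, respectively, by

$$e^{F(\xi)}=\frac{(v\cdot d_1)(v'\cdot d_0)}{(v\cdot d_0)(v'\cdot d_1)},\qquad e^{-G(\xi)}=\frac{(v\times d_1)(v'\times d_0)}{(v\times d_0)(v'\times d_1)}.$$

Put $\Phi(z)=\ln(1+z/a)-\ln(1-z/b)$. Substitution gives

$$F(\xi)=\Phi(\alpha\xi)-\Phi(\beta\xi),\qquad G(\xi)=\Phi(\gamma\xi),$$

where

$$\alpha=\frac1{u\cdot d_1},\qquad\beta=\frac{d_1\cdot d_0}{u\cdot d_0},\qquad\gamma=\frac{d_1\times d_0}{u\times d_0}.$$

These three numbers are nonzero by Lemma 14, part 1. In particular, $\beta\ne0$ because the two edges are not perpendicular. Moreover $\alpha\ne\beta$. Otherwise $u$ would be perpendicular to the nonzero vector $d_0-(d_0\cdot d_1)d_1$, and hence parallel to $d_1$.

Since $a\ne b$, all Taylor coefficients of $\Phi$ of positive degree are nonzero. Thus $F'(0)$ and $G'(0)$ are nonzero, and near zero we can write $G=\psi\circ F$ with $\psi$ analytic and $\psi(0)=0$.

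We claim that $\psi$ is not linear. If it were, some constant $c$ would satisfy $\alpha^j-\beta^j=c\gamma^j$ for $j=1,2,3$. This would give

$$0=(\alpha^2-\beta^2)^2-(\alpha-\beta)(\alpha^3-\beta^3)=\alpha\beta(\alpha-\beta)^2,$$

which is false.

As $2+(-2)^j\ne0$ for $j\ge2$, it follows that $2\psi(\tau)+\psi(-2\tau)\ne0$ for all sufficiently small $\tau\ne0$. Let $\Pi$ repeat three units whose values of $F$ are $\tau,\tau,-2\tau$. Over one period, $\nabla f$ returns to its initial value, while $\nabla g$ is multiplied by a positive constant different from $1$.

As $\tau\to0$, the gradients $\nabla f_C$ tend to $u$ and $\Pi$ tends uniformly to $L$. So for small $\tau$, the curve $\Pi$ crosses the same edges as $L$, in the same order, and avoids the corners. This gives parts 1 and 3. Part 2 follows from Lemma 14, part 2. Finally, in $C$ the function $g_C$ vanishes exactly on $\Pi$, and a period has finitely many cells. This gives part 4. ∎

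**Theorem 16.** *If some cell is not a rectangle, then $R_k(H)\ge1+\Omega(1/k)$ for every fixed $H\in(1,\infty]$.*

*Proof.* Apply Lemma 15 with a small constant $\eta\le\frac12$ satisfying $(1+\eta)/(1-\eta)\le H$. Give each cell $C$ of $U$ the weight $|\nabla f_C|$, and give all other cells infinite weight. These weights are admissible after a common rescaling. By reversing the $x$-axis and the sign of $f$ if necessary, we may assume $\mu>0$.

Let $p\in C$ and $p'\in C'$, and put $X=x(p')-x(p)$. Moving both points to $L$ inside their cells and then following $L$ gives

$$|f_{C'}(p')-f_C(p)-X|\le\eta\,(|X|+4D).\tag{3}$$

Let $r=kD$. Take corners $s,t\in U$ with $x(t)-x(s)=n$, where $n$ is much larger than $r$. Let $P$ be an $r$-anchored path from $s$ to $t$ of finite weighted length. Extend it by one link at each end so that it starts and ends on $L$. This adds $O(1)$ to its weighted length.

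We define the excess of any subpath with ends in $\{|y|<\delta\}$ as its weighted length minus the increase of $f$. Following $\Pi$ shows that

$$\lVert \mathit{SP}_w(s,t)\rVert=O(n),\qquad\lVert P\rVert\ge\lVert \mathit{SP}_w(s,t)\rVert+E(P)-O(1).$$

It therefore suffices to prove $E(P)=\Omega(n/r)$.

An *excursion* is a maximal subpath of $P$ in $\{|y|\ge\delta/2\}$ that reaches $\{|y|\ge\delta\}$. Its Euclidean length $\ell$ is at least $\delta$. By (3) and Lemma 14, part 3, its excess is at least

$$(1-\eta)\ell-(1+\eta)(1-c_1)\ell-4\eta D\ \ge\ \frac{c_1\ell}2,$$

provided that $\eta$ is small in terms of $c_1$, $\delta$ and $D$.

The rest of $P$ consists of regular subpaths. Put $\chi=4$ on excursions and $\chi=\omega(1-\cos\theta)$ elsewhere. Then

$$E(P)\ge\frac{c_1}8\int_P\chi,\qquad\text{and}\qquad\chi\ge\omega(1-\cos\theta)\text{ on all of }P.$$

Let $M\ge\max\{4D,\delta\}$ be a large constant, and assume $r\ge M$. Every interval of length $r$ between $x(s)$ and $x(t)$ contains the $x$-coordinate of a corner visited by $P$. So we can select $\Omega(n/r)$ visited corners whose $x$-coordinates are at most $x(t)-M$ and pairwise more than $2M$ apart.

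For each selected corner $v$, let $Q_v$ be the subpath from $v$ until $x$ first differs from $x(v)$ by $M$. These subpaths are disjoint. We show that $\int_{Q_v}\chi=\Omega(1)$ in each of three cases.

- **$Q_v$ contains a point with $|y|\ge\delta$.** Then a portion of $Q_v$ of length $\delta/2$ lies in an excursion, so the integral is at least $2\delta$.

- **$Q_v$ stays in $\{|y|<\delta\}$ and ends at $x(v)-M$.** Then $Q_v$ is regular. By (3), the value of $f$ at its end is at most $f(v)$. So the integral is at least $E(Q_v)\ge\lVert Q_v\rVert\ge M/2$.

- **$Q_v$ stays in $\{|y|<\delta\}$ and ends at $x(v)+M$.** For $M$ large, Lemma 15, part 4, shows that $|g|\le|g(v)|/2$ at its end. The subpath uses $O(1)$ cells, each with weight at least $\frac12$ and with $|\nabla g_C|=O(|g(v)|)$. By Lemma 10, the integral is at least $E(Q_v)=\Omega(1)$.

Summing over the selected corners gives $E(P)=\Omega(n/r)$. ∎

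Theorems 8, 12, 13 and 16 together determine how long the edges must be.

**Corollary 17.** *As $\varepsilon\to0$, the least $k$ for which $G_{k\text{link}}$ has ratio at most $1+\varepsilon$ for all weights is $\Theta\bigl(\sqrt{\varepsilon^{-1}\log\varepsilon^{-1}}\bigr)$ in the square mesh, and $\Theta(\varepsilon^{-1})$ in the hexagonal and triangular meshes.*

## 4 Conclusions

We found the order of the worst-case error of $G_{k\text{link}}$ in every periodic edge-to-edge mesh of convex polygons. The equality $R_1(\infty)=R_1(1)$ proved in [4, 5] does not extend to long edges. In every such mesh, the quotient $(R_k(\infty)-1)/(R_k(1)-1)$ tends to infinity, at rate $\log k$ for rectangles and at rate $k$ otherwise.

Our bounds are asymptotic. They do not give the leading constants, the first $k$ at which weights matter, or the first $k$ at which squares overtake hexagons. We also leave open the rate for cubic meshes, where sliding a path generally brings it to an edge of the mesh before it reaches a corner.
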